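# A LOWER BOUND ON THE DIRECTION BIAS OF PROJECTION PURSUIT FOR ALL CONTINUOUS ROBUST SCALES

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection pursuit extracts principal components one at a time by minimizing or maximizing a scale. Patak (1990) compared S-, MM- and τ-versions of the method and conjectured a formula for the maximum bias of each direction in terms of a ratio of adjacent eigenvalues. We ask how much can be gained by any other choice of scale.

Consider a Gaussian model whose first $m$ eigenvalues, in the order of extraction, are equal, the next being $1+\delta$ times as large. Take any scale that is continuous in total variation and bounded away from zero and infinity on the $\epsilon$-contamination neighbourhood of the standard normal, and use it at every step. We prove that the maximum squared sine of the largest angle between the estimated and true spans of the first $m$ components is at least $\min\{1,cm\epsilon/|\delta|\}$, where $c>0$ is an absolute constant. The scale need not be monotone, and it may be tuned to the model and to $\epsilon$. For $\epsilon\le 1/4$ the median absolute value attains this order. We also disprove the conjecture for the S-, MM- and τ-estimates, at models with distinct eigenvalues.

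## 1 Introduction

This paper studies the limits of robust principal component analysis (PCA) via projection pursuit. The method has one free ingredient, the scale that replaces the standard deviation. Li and Chen (1985) used an M-estimate of scale. Patak (1990) introduced MM- and τ-versions, extracted the smallest component first, and studied the bias of the directions as well as that of their sizes. Our aim is to find out how far his bias curves can be lowered by further changes of the scale.

A simple example shows that the difficulty lies in the directions extracted late. Suppose that there are $p+1$ Gaussian variables, and that one principal component has twice the standard deviation of each of the other $p$. For this ratio, Patak's formula gives the direction of the robust S-estimate a breakdown point (BP) of about 0.23, whatever the dimension. Table 1 compares this value with an upper bound proved below.

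**Table 1:** BP of the leading direction of the S-estimate, smallest component extracted first.

| $p$ | 50 | 100 | 500 | 1000 |
|---|---|---|---|---|
| Adjacent-ratio formula | 0.23 | 0.23 | 0.23 | 0.23 |
| Upper bound $3\pi/p$ (Theorem 3) | 0.189 | 0.095 | 0.019 | 0.0095 |

The contamination tilts each of the first $p$ directions slightly toward the leading component. Together these directions absorb all of it, and the last direction is left orthogonal to its target.

One might hope that a better scale would detect such contamination and correct for it. Our main result says that, among continuous scales that do not themselves break down, this can gain at most a constant factor. The proof uses no formula for the scale. It builds the contamination from the solution of a variational problem posed by the scale itself.

Section 2 gives the definitions and section 3 reviews earlier work. In section 4 we construct the contamination and establish its properties. In section 5 we derive the bias bounds and disprove Patak's conjecture. Section 6 draws consequences for orthogonal regression and for estimates that avoid sequential extraction.

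## 2 Basic Concepts

All results concern asymptotic bias, so estimates are treated as functionals. Throughout, $0<\epsilon<1/2$, $\Sigma$ is positive definite, and

$$\mathcal F_\epsilon(\Sigma)=\{(1-\epsilon)N(\mathbf 0,\Sigma)+\epsilon H:\ H \text{ any distribution}\}.$$

We write $|\alpha|$ for the Euclidean norm, and $k\circ G$ for the law of $kY$ when $Y\sim G$.

### 2.1 Robust Scales

A *scale* is a functional of univariate laws that satisfies $s(k\circ G)=k\,s(G)$ for $k>0$. We call it *$\epsilon$-robust* if it meets two conditions.

**C1.** The infimum $s_-$ and the supremum $s_+$ of $s$ over $\mathcal F_\epsilon(1)$ satisfy $0<s_-\le s_+<\infty$.

**C2.** $s$ is continuous in total variation on $\mathcal F_\epsilon(1)$.

C1 says only that the scale has not broken down at $\epsilon$. We put

$$f(\epsilon)=s_+^2/s_-^2. \tag{1}$$

Let $\chi$ and $\chi_2$ be even, continuous and nondecreasing on $[0,\infty)$, with value 0 at zero and limit 1 at infinity. The M-scale $S$ solves $E\chi(Y/S)=1/2$, and the τ-scale is $S\,[E\chi_2(Y/S)]^{1/2}$. Both are $\epsilon$-robust. Indeed, the normal component keeps $S$ in a compact subset of $(0,\infty)$ and makes $E\chi(Y/t)$ strictly decreasing in $t$. This expectation is continuous in total variation, uniformly in $t$.

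The median of $|Y|$ is $\epsilon$-robust for the same reasons. Scales that estimate their own centre are also allowed.

### 2.2 Projection Pursuit Directions

For $\mathbf x\sim F$ in $R^{p+1}$, let $F^\alpha$ be the law of $\alpha^T\mathbf x$ and let $s(F,\alpha)=s(F^\alpha)$. By C1, every $F\in\mathcal F_\epsilon(\Sigma)$ satisfies

$$s_-^2\,\alpha^T\Sigma\alpha\le s^2(F,\alpha)\le s_+^2\,\alpha^T\Sigma\alpha. \tag{2}$$

An *ascending solution* is an orthonormal basis $\hat{\mathbf a}_0,\dots,\hat{\mathbf a}_p$ in which each vector minimizes $s(F,\alpha)$ among the unit vectors orthogonal to its predecessors. A *descending solution* maximizes instead. Patak uses the first order, and Li and Chen use the second.

The S- and τ-estimates are the ascending solutions for the M-scale and the τ-scale. The MM-estimate minimizes $E\chi_2(\alpha^T\mathbf x/\hat s)$ at each step. Here $\hat s>0$ is a preliminary scale that does not depend on $\alpha$ and may be recomputed at each step.

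We number the eigenvalues $\lambda_i$ and the eigenvectors $\mathbf a_i$ of $\Sigma$ in the order of extraction. Thus $\lambda_0\le\dots\le\lambda_p$ in the ascending case, and $\lambda_0\ge\dots\ge\lambda_p$ in the descending case.

### 2.3 Maximum Bias and Breakdown Point

When $\lambda_i$ is simple, the maximum direction bias (Zamar, 1989) is

$$\bar B_i(\epsilon)=\sup\,(1-|\hat{\mathbf a}_i^T\mathbf a_i|).$$

The supremum runs over $F\in\mathcal F_\epsilon(\Sigma)$ and over the solutions at $F$. When $\lambda_{m-1}\ne\lambda_m$ we also use

$$\Gamma_m=\max\Big\{\sum_{j<m}(\hat{\mathbf a}_j^T\beta)^2:\ \beta\in\mathrm{span}(\mathbf a_m,\dots,\mathbf a_p),\ |\beta|=1\Big\}$$

and its supremum $\bar\Gamma_m(\epsilon)$. The quantity $\Gamma_m$ is the squared sine of the largest principal angle between the estimated and true spans of the first $m$ components. In particular,

$$\Gamma_1=1-(\hat{\mathbf a}_0^T\mathbf a_0)^2,\qquad \Gamma_p=1-(\hat{\mathbf a}_p^T\mathbf a_p)^2.$$

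The BP is the infimum of the $\epsilon$ at which the maximum bias equals one.

## 3 Direction Bias: An Overview

Li and Chen (1985) studied breakdown for the sizes of the components, and Croux and Ruiz-Gazen (2005) derived influence functions for the sizes and the directions. Tyler (2005) stressed that a high BP for the sizes says nothing about the directions.

The first ascending direction is an orthogonal regression estimate. Zamar (1992) found its maximum bias for M-estimates and identified the most bias robust member of that class. In linear regression, Yohai and Zamar (1993) solved the minimax bias problem for estimates that respect the stochastic order of the absolute residuals. We borrow their comparison of distribution functions in Theorem 3. These results concern a single minimization and rely on monotonicity of the criterion.

Patak (1990, section 5) used point mass contamination to arrive at the bound

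$$b_i(\epsilon)=1-\sqrt{\frac{r_i^2-f(\epsilon)}{r_i^2-1}},\qquad r_i^2=\frac{\lambda_{i+1}}{\lambda_i}. \tag{3}$$

For the S-estimate, $f$ is given by (1). The MM- and τ-estimates have their own functions $f$, which are also free of $\Sigma$. He stated that $b_0=\bar B_0$ and conjectured that $b_i=\bar B_i$ for the later directions.

Jambulapati et al. (2024) analysed how errors accumulate when an oracle returns an approximate eigenvector at each step. The easy upper bound in our Theorem 2 is of the same kind as their Theorem 1 and Lemma 1. An oracle, however, may choose its errors freely. Here all the errors must come from one contaminated distribution, acting through a scale that someone else has chosen.

Virta (2018) showed, under a continuity condition, that only the standard deviation makes $s^2(F,\alpha)$ a quadratic form for every $F$. That result is qualitative and does not bound the bias. We know of no earlier bias bound of order $m\epsilon$ that holds uniformly over scales.

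## 4 Proposed Contamination

Fix an $\epsilon$-robust scale $s$ and an integer $1\le m\le p$. Let $\mathbf e_0,\dots,\mathbf e_p$ be the coordinate vectors. Let $\mathbf v\in R^{p+1}$ have $v_0=\dots=v_{m-1}=1$, the other coordinates being arbitrary. For $0<|\theta|\le1/2$ with $1+\theta|\mathbf v|^2>0$, put

$$\mathbf R=\frac{\mathbf I+\theta\mathbf v\mathbf v^T}{1+\theta}. \tag{4}$$

Under $N(\mathbf 0,\mathbf R)$ the first $m$ variables have variance one and a common correlation. We want a contamination that makes these variables look like principal components. It is built in three steps.

1. **Set up a family of univariate laws.**

   Let $C_w$ be the Cauchy law with characteristic function $e^{-w|t|}$, so that $C_0$ is the point mass at zero. For a symmetric law $\nu$ with characteristic function $\hat\nu$, define

   $$G_\nu=(1-\epsilon)N(0,1)+\epsilon\,(\nu*C_1),\qquad \|\nu\|=\sup_{t\ne0}\frac{1-\hat\nu(t)}{|t|}.$$

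   For $k,w\ge0$ and $z>0$,

   $$\|k\circ\nu\|=k\|\nu\|,\qquad \|\nu*C_w\|\le\|\nu\|+w,\qquad \nu(|y|>z)\le \frac{2\|\nu\|}{z}. \tag{5}$$

   The first two relations are immediate. The third follows from the truncation inequality $\nu(|y|>2/h)\le h^{-1}\int_{-h}^h(1-\hat\nu(t))\,dt$.

2. **Select a member of the family.**

   Let $\eta$ be the sign of $\theta$, and put

   $$L(\nu)=\eta\log s(G_\nu),\qquad Q(\nu)=\log\max\{1,\|\nu\|\}.$$

   Let $\nu^*$ minimize $L+|\theta|Q$ over all symmetric laws. This use of a small penalty is in the spirit of Ekeland (1974).

   The minimum is attained. By C1, $L$ is bounded, so a minimizing sequence has bounded $\|\nu\|$ and is tight by (5). The penalty is weakly lower semicontinuous, because $\|\nu\|$ is a supremum of weakly continuous functions. Weak convergence of $\nu$ gives pointwise convergence of the density of $\nu*C_1$. Hence $L$ is weakly continuous, by Scheffé's lemma and C2.

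   Write $s^*=s(G_{\nu^*})$ and $y=\|\nu^*\|$. Every symmetric $\nu$ satisfies

   $$L(\nu)-L(\nu^*)\ge-|\theta|\,[Q(\nu)-Q(\nu^*)]. \tag{6}$$

3. **Extend the selected law to $R^{p+1}$.**

   Write $\alpha'=(\alpha_m,\dots,\alpha_p)$. Let $\xi_0,\dots,\xi_m$ be independent Bernoulli variables with mean $1/3$, and define

   $$K_1(\alpha)=3E\Big(\sum_{j<m}\xi_j\alpha_j^2+\xi_m|\alpha'|^2\Big)^{1/2},\qquad K_2(\alpha)=E\Big|\sum_{j<m}3\xi_j\alpha_j+\sum_{j\ge m}v_j\alpha_j\Big|,$$

   $$K(\alpha)=\tfrac45K_1(\alpha)+\tfrac15K_2(\alpha)+\tfrac4{15}|\alpha'|.$$

   Let $\mathbf Z$ have characteristic function $\exp(-\sqrt{\alpha^T\mathbf R\alpha})$ if $y>2$, and $\exp(-K(\alpha))$ if $y\le2$. Such a vector exists. Both $\sqrt{\alpha^T\mathbf R\alpha}$ and $K(\alpha)$ are finite sums of terms $|\mathbf A\alpha|$, and $\exp(-|\mathbf A\alpha|)$ is the characteristic function of a linear image of a spherical Cauchy vector.

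   Take $Y\sim\nu^*$ independent of $\mathbf Z$, let $H$ be the law of $Y\mathbf v+\mathbf Z$, and set

   $$F=(1-\epsilon)N(\mathbf 0,\mathbf R)+\epsilon H. \tag{7}$$

Notice that $F$ is invariant under the orthogonal maps that fix $\mathbf v$ and $\mathbf e_0,\dots,\mathbf e_{m-1}$.

### 4.1 Some Properties of the Contamination

We first show that $K$ rises at a linear rate as $\alpha$ leaves the first $m$ axes, with bounds free of the dimension. We measure the departure from these axes by

$$\Delta(\alpha)=\min_{j<m}\big\{|\alpha|-|\alpha_j|+|\mathbf v^T\alpha-\alpha_j|\big\}.$$

This vanishes only on the first $m$ axes. By the triangle inequality, $\Delta(\alpha)\ge\big||\alpha|-|\mathbf v^T\alpha|\big|$.

**Lemma 1** *We have $K(\mathbf e_j)=1$ for $j<m$, and for every $\alpha$,*

$$|\alpha|+\tfrac1{15}\Delta(\alpha)\le K(\alpha)\le2|\alpha|+|\mathbf v^T\alpha|.$$

**Proof:** The first claim follows by substitution. For the second, assume that $|\alpha|=1$ and that $|\alpha_0|$ is the largest of $|\alpha_0|,\dots,|\alpha_{m-1}|$.

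Put $q_j=\alpha_j^2$ for $j<m$ and $q_m=|\alpha'|^2$, and let $T=\sum_jq_j\xi_j$. Then

$$ET=\tfrac13,\qquad E[T(1-T)]=\tfrac29\Big(1-\sum_jq_j^2\Big).$$

The inequality $x(x-1)^2(x+2)\ge0$ at $x=\sqrt T$ reads $\sqrt T\ge T+\frac12T(1-T)$. Also $\sum_jq_j^2\le\max_jq_j\le|\alpha_0|+|\alpha'|$. Hence

$$K_1(\alpha)\ge1+\tfrac13(1-|\alpha_0|-|\alpha'|).$$

Let $z=\mathbf v^T\alpha-\alpha_0$. Conditioning on $\xi_0$ and applying Jensen's inequality gives

$$K_2(\alpha)\ge\tfrac13|3\alpha_0+z|+\tfrac23|z|\ge|\alpha_0|+\tfrac13|z|.$$

Adding the three terms of $K$ yields $K(\alpha)\ge1+\frac1{15}(1-|\alpha_0|+|z|)$, which proves the lower bound.

By the Cauchy–Schwarz inequality, $K_1\le\sqrt3$ and $K_2\le|\mathbf v^T\alpha|+\sqrt2$. The upper bound follows because $\frac45\sqrt3+\frac15\sqrt2+\frac4{15}<2$. ∎

The next lemma takes the place of monotonicity. It says that extra Cauchy noise in the outliers can be rewritten exactly as a dilation of the whole law, in either direction. Every scale must respond to a dilation. The underlying fact, that two nearby normal models share contaminated versions, goes back to Huber (1964).

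**Lemma 2** *There is an absolute constant $c_0\in(0,1/100]$ with the following property. Let $\nu$ be symmetric with $\|\nu\|\le30$, let $0\le w\le18$, and let $|g|\le c_0\epsilon w$. Then there is a symmetric law $\tilde\nu$ such that*

$$G_{\nu*C_w}=e^g\circ G_{\tilde\nu}\qquad\text{and}\qquad\|\tilde\nu\|\le\|\nu\|+3w.$$

**Proof:** We may assume that $w>0$. Put $k=e^{-g}$ and $\tilde w=k(1+w)-1$. Since $|k-1|\le2c_0\epsilon w\le w/100$, we have $1/2\le k\le2$ and $w/2\le\tilde w\le3w/2$.

Comparing characteristic functions shows that the required identity holds if $\tilde\nu$ has characteristic function

$$\hat\nu(kt)e^{-\tilde w|t|}+\frac{1-\epsilon}{\epsilon}\,h(t),\qquad h(t)=e^{|t|}\big(e^{-k^2t^2/2}-e^{-t^2/2}\big). \tag{8}$$

We must show that (8) is the Fourier transform of a probability density.

The first term belongs to $(k\circ\nu)*C_{\tilde w}$. By (5), $k\circ\nu$ gives mass at least $1/2$ to $[-240,240]$. The density of the convolution at $x$ is therefore at least

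$$\frac{\tilde w}{2\pi[\tilde w^2+(|x|+240)^2]}\ge\frac{c_1w}{1+x^2},$$

where $c_1>0$ is absolute.

For the second term, write

$$h(t)=-\int_1^k\kappa\,t^2e^{|t|}e^{-\kappa^2t^2/2}\,d\kappa.$$

The function $t^2e^{|t|}$ is twice continuously differentiable, and $\kappa$ stays in $[1/2,2]$. So there is an absolute constant $A$ with

$$\int|h|+\int|h''|+\sup_{t\neq0}\frac{|h(t)|}{|t|}\le A|k-1|\le2Ac_0\epsilon w.$$

Two integrations by parts show that the inverse Fourier transform of $h$ is at most $2Ac_0\epsilon w/(1+x^2)$ in absolute value. It is real and even, and its integral is $h(0)=0$.

Choose $c_0\le1/100$ with $2Ac_0\le\min\{c_1,1\}$. Then (8) is the transform of an even nonnegative function with integral one, and this defines $\tilde\nu$. Finally,

$$\|\tilde\nu\|\le k\|\nu\|+\tilde w+2Ac_0w\le\|\nu\|+0.3w+1.5w+w.\qquad∎$$

From now on $c=c_0/100$.

**Theorem 1** *Let $s$ be $\epsilon$-robust, let $\mathbf R$ be as in (4) with $0<|\theta|\le c\epsilon$, and let $F$ be given by (7). Then $s(F,\alpha)$ is continuous in $\alpha\ne\mathbf 0$, and*

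$$s(F,\alpha)\ge s^*|\alpha|\quad\text{if }\theta>0,\qquad\qquad s(F,\alpha)\le s^*|\alpha|\quad\text{if }\theta<0.$$

*The set $\mathcal E$ of unit vectors at which equality holds is either $\{\alpha:|\alpha|=|\mathbf v^T\alpha|=1\}$ or $\{\pm\mathbf e_0,\dots,\pm\mathbf e_{m-1}\}$.*

**Proof:** By homogeneity we may assume that $\alpha^T\mathbf R\alpha=1$. With $u=|\mathbf v^T\alpha|$, this means

$$|\alpha|^2=1+\theta(1-u^2). \tag{9}$$

The function $t\mapsto\log(1+t(1-u^2))$ is concave and vanishes at zero. Its difference quotient at $\theta$ is therefore at most its difference quotient at $-1/2$. This gives

$$\eta\log|\alpha|\le|\theta|\log\frac2{1+u^2}.$$

Put $J=\eta\log(s(F,\alpha)/s^*)$. The inequality to be proved is $J\ge\eta\log|\alpha|$, and it holds strictly whenever

$$J>|\theta|\log\frac2{1+u^2}. \tag{10}$$

We treat the two situations of step 3 separately.

1. **The selected law is widely spread ($y>2$).**

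   Here $F^\alpha=G_{u\circ\nu^*}$. By (6),

   $$J\ge|\theta|\log\frac{y}{\max\{1,uy\}}=|\theta|\log\min\{y,1/u\}.$$

   Now $y>2\ge2/(1+u^2)$, and $1/u>2/(1+u^2)$ unless $u=1$. So (10) holds for $u\ne1$.

   If $u=1$, then $|\alpha|=1$ and $F^\alpha=G_{\nu^*}$, so equality holds in the theorem. This gives the first form of $\mathcal E$.

2. **The selected law is concentrated ($y\le2$).**

   Put $w=K(\alpha)-1$. We shall see that $w\ge0$, so that $F^\alpha=G_{(u\circ\nu^*)*C_w}$.

   Suppose first that $u>15$. By (9), $|\alpha|\le u$, and Lemma 1 gives $u/15\le K(\alpha)\le3u$. Thus $w>0$ and $\|(u\circ\nu^*)*C_w\|\le5u$. By (6), $J\ge-|\theta|\log(5u)$. This implies (10), since $10u<1+u^2$.

   Suppose next that $u\le15$. By (9),

   $$\big||\alpha|-1\big|\le16|\theta|\,|1-u|\le\tfrac1{31}|1-u|.$$

   It follows that $\Delta(\alpha)\ge\frac{30}{31}|1-u|$, and hence that $\big||\alpha|-1\big|\le\Delta(\alpha)/30$. Since also $|\alpha|\le2$, Lemma 1 yields

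   $$\tfrac1{31}|1-u|\le\tfrac1{30}\Delta(\alpha)\le w\le18. \tag{11}$$

   Apply Lemma 2 to $u\circ\nu^*$ with $g=\eta c_0\epsilon w$. We obtain $F^\alpha=e^g\circ G_{\tilde\nu}$, where

   $$\|\tilde\nu\|\le uy+3w\le y+2|1-u|+3w\le y+65w.$$

   The function $\log\max\{1,\cdot\}$ is nondecreasing and 1-Lipschitz. Scale equivariance and (6) therefore give

   $$J=c_0\epsilon w+L(\tilde\nu)-L(\nu^*)\ge(c_0\epsilon-65|\theta|)\,w\ge35|\theta|w.$$

   The function $\log(2/(1+u^2))$ is 1-Lipschitz and vanishes at $u=1$. By (11) it is at most $31w$. So (10) holds whenever $w>0$.

   By (11) and Lemma 1, $w=0$ exactly when $\alpha=\pm\mathbf e_j$ with $j<m$. In that case $F^\alpha=G_{\nu^*}$ and equality holds. This gives the second form of $\mathcal E$.

In both situations $F^\alpha=G_\nu$, where $\nu$ depends weakly continuously on $\alpha$. Continuity of $s(F,\alpha)$ follows from that of $L$. ∎

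## 5 Direction Bias Bounds

In sections 5.1 and 5.2 we assume that, for some $1\le m\le p$,

$$\lambda_0=\dots=\lambda_{m-1},\qquad\lambda_m=(1+\delta)\lambda_0,\qquad\delta\ne0. \tag{12}$$

Here $\delta>0$ in the ascending case and $-1<\delta<0$ in the descending case. In the ascending case, (12) is the usual model of a signal plus isotropic noise, with $m$ dimensions of pure noise. For $m=1$ it requires only that $\lambda_0$ be simple.

### 5.1 Arbitrary Scale

**Theorem 2** *Assume (12). For every $\epsilon$-robust scale, and for either order of extraction,*

$$\min\Big\{1,\frac{c\,m\,\epsilon}{|\delta|}\Big\}\le\bar\Gamma_m(\epsilon)\le\min\Big\{1,\frac{m\,(f(\epsilon)-1)}{|\delta|}\Big\}.$$

*Moreover, there is an $F\in\mathcal F_\epsilon(\Sigma)$ at which solutions exist and every solution satisfies*

$$\sum_{j<m}(\hat{\mathbf a}_j^T\mathbf a_m)^2=\min\{1,cm\epsilon/|\delta|\}.$$

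**Proof:** We may take $\lambda_0=1$. Let $\theta$ have the sign of $\delta$, with $|\theta|=\min\{c\epsilon,|\delta|/m\}$. Put

$$\mathbf v=\sqrt{\delta/\theta}\;\mathbf a_m,\qquad W=\mathrm{span}(\mathbf a_0,\dots,\mathbf a_m),\qquad\mathbf D=\Sigma-\delta\,\mathbf a_m\mathbf a_m^T.$$

We have $|\mathbf v|^2\ge m$ and $\dim W=m+1$. So we can choose orthonormal coordinates in which $\mathbf e_0,\dots,\mathbf e_m$ span $W$ and $v_0=\dots=v_{m-1}=1$. Also $1+\theta|\mathbf v|^2=1+\delta>0$.

The matrix $\mathbf D$ is the identity on $W$. Its eigenvalues on $W^\perp$ exceed one if $\delta>0$, and lie in $(0,1)$ if $\delta<0$. Furthermore,

$$\Sigma=(1+\theta)\,\mathbf D^{1/2}\mathbf R\,\mathbf D^{1/2}.$$

Let $F$ be the image of the law (7) under $\sqrt{1+\theta}\,\mathbf D^{1/2}$. Then $F\in\mathcal F_\epsilon(\Sigma)$, and solutions exist by continuity. Put $s'=\sqrt{1+\theta}\,s^*$. For unit $\alpha$ and $\delta>0$, Theorem 1 gives

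$$s(F,\alpha)\ge s'|\mathbf D^{1/2}\alpha|\ge s'.$$

For $\delta<0$ both inequalities are reversed. In either case the value $s'$ is attained exactly on $\mathcal E\cap W$.

We claim that $\hat{\mathbf a}_j\in\mathcal E\cap W$ for all $j<m$. Suppose that this holds for the predecessors of $\hat{\mathbf a}_j$, and let $W_j$ be their orthogonal complement in $W$. It is enough to show that $W_j$ meets $\mathcal E$.

If $\mathcal E$ consists of the first $m$ axes, one of them is still unused. Otherwise, note that $\dim W_j\ge2$ and that the projection of $\mathbf v$ on $W_j$ has squared length $|\mathbf v|^2-j\ge1$. Hence some unit $\alpha\in W_j$ has $\mathbf v^T\alpha=1$. This proves the claim.

Every vector in $\mathcal E$ has $|\mathbf v^T\alpha|=1$. Therefore

$$\sum_{j<m}(\hat{\mathbf a}_j^T\mathbf a_m)^2=\frac m{|\mathbf v|^2}=\frac{m\theta}\delta=\min\Big\{1,\frac{cm\epsilon}{|\delta|}\Big\},$$

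which gives the lower bound.

For the upper bound, take any $F\in\mathcal F_\epsilon(\Sigma)$ and any solution. Let $\mathbf P$ be the projection on $\mathrm{span}(\mathbf a_m,\dots,\mathbf a_p)$. At each step $j<m$, some unit eigenvector of $\lambda_0$ is still admissible. By (2), $\hat{\mathbf a}_j^T\Sigma\hat{\mathbf a}_j$ is at most $f(\epsilon)$ in the ascending case, and at least $1/f(\epsilon)$ in the descending case. Either way,

$$|\delta|\,|\mathbf P\hat{\mathbf a}_j|^2\le f(\epsilon)-1. \tag{13}$$

Since $\Gamma_m\le\sum_{j<m}|\mathbf P\hat{\mathbf a}_j|^2$, the result follows. ∎

For the median absolute value,

$$s_-=\Phi^{-1}\Big(\frac{3-4\epsilon}{4-4\epsilon}\Big),\qquad s_+=\Phi^{-1}\Big(\frac{3-2\epsilon}{4-4\epsilon}\Big).$$

So $f(\epsilon)-1$ is at most a constant times $\epsilon$ on $(0,1/4]$, and the two bounds match.

**Corollary** *Assume (12) and $\epsilon\le1/4$. For either order of extraction, the infimum of $\bar\Gamma_m(\epsilon)$ over all $\epsilon$-robust scales lies between two positive absolute multiples of $\min\{1,m\epsilon/|\delta|\}$.*

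The infimum allows the scale to depend on $\epsilon$ and $\Sigma$, provided that the same scale is used at every step. In the model with one large eigenvalue ($m=p$), the leading direction of ascending projection pursuit breaks down for every $\epsilon$-robust scale once $p\ge\delta/(c\epsilon)$.

### 5.2 S- and MM-estimates

The constant $c$ is very small, and we have not tried to optimize it. For the S- and MM-estimates, an explicit contamination gives a constant of practical size.

**Theorem 3** *Assume (12) with $\delta>0$. The S- and MM-estimates have $\bar\Gamma_m(\epsilon)=1$ whenever $\epsilon\ge\pi\delta/m$.*

**Proof:** Let $\mathbf v$ have its first $m$ coordinates equal to one and the rest zero, and let $0<\theta\le\epsilon/\pi$. Put

$$\ell(\alpha)=\sum_{j<m}|\alpha_j|+2|\alpha'|.$$

Let $H$ have characteristic function $\exp(-\ell(\alpha)/\sqrt2)$, so that its first $m$ coordinates are independent Cauchy variables. Let $\mathbf x\sim(1-\epsilon)N(\mathbf 0,\mathbf R)+\epsilon H$. The variables $x_0,\dots,x_{m-1}$ have a common law. We show that every unit $\alpha$ other than $\pm\mathbf e_0,\dots,\pm\mathbf e_{m-1}$ satisfies

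$$P(|\alpha^T\mathbf x|\le t)<P(|x_0|\le t)\qquad\text{for all }t>0. \tag{14}$$

For such an $\alpha$, the number $q=\min\{1,\ell^2(\alpha)-1\}$ is positive. Expanding the square gives

$$(\mathbf v^T\alpha)^2\ge2\sum_{j<m}\alpha_j^2-\Big(\sum_{j<m}|\alpha_j|\Big)^2\ge2-\ell^2(\alpha).$$

Thus $1-(\mathbf v^T\alpha)^2\le q$. Put $\rho=\theta/(1+\theta)$. The normal part of $\alpha^T\mathbf x$ has variance at least $\sigma_q^2=1-\rho q$, and the Cauchy part has scale at least $\gamma_q=\sqrt{(1+q)/2}$. So the left side of (14) is at most

$$\Pi(q)=(1-\epsilon)[2\Phi(t/\sigma_q)-1]+\frac{2\epsilon}\pi\arctan(t/\gamma_q),$$

while the right side equals $\Pi(0)$. With $\varphi=\Phi'$, we have on $[0,1]$

$$\Pi'(q)=\frac{(1-\epsilon)\rho\,t\,\varphi(t/\sigma_q)}{\sigma_q^3}-\frac{\epsilon t}{2\pi\gamma_q(\gamma_q^2+t^2)}.$$

Now $(1-\epsilon)\rho/\sigma_q^3\le(1-\epsilon)\theta\sqrt{1+\theta}\le\theta$, and both $\sigma_q$ and $\gamma_q$ are at most one. Also $(1+t^2)\varphi(t)\le2\varphi(1)<1/2$. Hence

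$$\Pi'(q)<\frac{t}{2(1+t^2)}\Big(\theta-\frac\epsilon\pi\Big)\le0,$$

which proves (14).

For any $\hat s>0$,

$$E\chi(Y/\hat s)=\int_0^\infty P(|Y|>\hat st)\,d\chi(t),$$

and likewise for $\chi_2$. So (14) makes both the M-scale and the MM-criterion strictly larger at $\alpha$ than on the first $m$ axes. Both criteria are continuous in $\alpha$, so solutions exist.

Finally, take $\theta=\delta/m$ and transform by $\sqrt{1+\theta}\,\mathbf D^{1/2}$ as in the proof of Theorem 2. The matrix $\mathbf D^{1/2}$ fixes the first $m$ axes and shortens no vector, so (14) persists. Thus $\hat{\mathbf a}_0,\dots,\hat{\mathbf a}_{m-1}$ are these axes in some order, and their span contains $\mathbf a_m=\mathbf v/\sqrt m$. ∎

Table 1 is the case $m=p$, $\delta=3$.

### 5.3 The Conjecture

Patak's conjecture assumes distinct eigenvalues. The next result shows that neither distinct eigenvalues nor large adjacent ratios protect a direction.

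**Theorem 4** *Let $0<\epsilon<1/2$ and $r>1$, and let $k\ge1$ be an integer. There are a $p>k$ and a $\Sigma$ with distinct eigenvalues such that $\lambda_i/\lambda_{i-1}\ge r^2$ for $i=p-k,\dots,p$, and such that the following holds. For ascending projection pursuit with any $\epsilon$-robust scale, and for the MM-estimate, some $F\in\mathcal F_\epsilon(\Sigma)$ has a solution that is unique up to signs and satisfies*

$$\hat{\mathbf a}_i^T\mathbf a_i=0\qquad\text{for }i=p-k,\dots,p.$$

**Proof:** Take $\theta=c\epsilon$, an integer $m\ge2r^{2k+2}/\theta$, and $p=m+k-1$. Let $\mathbf v$ consist of $m$ ones followed by $k$ zeros. Let $\mathbf D=\mathrm{diag}(d_0,\dots,d_p)$, where

$$1\le d_0<\dots<d_{m-1}\le2,\qquad d_{m-1+j}=2r^{2j}\quad(j=1,\dots,k).$$

Put $\Sigma=\mathbf D^{1/2}(\mathbf I+\theta\mathbf v\mathbf v^T)\mathbf D^{1/2}$.

This matrix is block diagonal. Its upper $m\times m$ block is a diagonal matrix with distinct entries plus a positive rank one matrix with no zero entry. By strict interlacing, this block has $m-1$ distinct eigenvalues in $(1,2)$. Its remaining eigenvalue is at least $\theta m\ge r^2d_p$.

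Thus the eigenvalues of $\Sigma$ have the stated properties. The eigenvectors satisfy

$$\mathbf a_i=\mathbf e_{i+1}\quad(m-1\le i<p),\qquad\mathbf a_p\in\mathrm{span}(\mathbf e_0,\dots,\mathbf e_{m-1}).$$

It therefore suffices to force $\hat{\mathbf a}_i=\pm\mathbf e_i$ for every $i$.

Let $F$ be the image of (7) under $\sqrt{1+\theta}\,\mathbf D^{1/2}$, and let $s'=\sqrt{1+\theta}\,s^*$. By Theorem 1, $s(F,\alpha)\ge s'|\mathbf D^{1/2}\alpha|$, with equality at $\mathbf e_j$ for $j<m$. Among the unit vectors of $\mathrm{span}(\mathbf e_j,\dots,\mathbf e_p)$, only $\pm\mathbf e_j$ minimize $|\mathbf D^{1/2}\alpha|$. By induction, $\hat{\mathbf a}_j=\pm\mathbf e_j$ for $j<m$.

The last $k$ coordinates of (7) are spherically symmetric. On the remaining subspace, $F^\alpha$ is therefore a fixed law dilated by $|\mathbf D^{1/2}\alpha|$. Hence $\hat{\mathbf a}_j=\pm\mathbf e_j$ for $j\ge m$ as well.

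For the MM-estimate, use the contamination in the proof of Theorem 3, which applies because $c<1/\pi$. Its last $k$ coordinates are also spherically symmetric. The MM-criterion strictly increases when a law with positive density is dilated by a factor above one. The same induction then works, with (14) in place of Theorem 1. ∎

For fixed $\epsilon$, the bound (3) tends to zero as $r_i\to\infty$. In Theorem 4 we have $r_i\ge r$ and $\bar B_i(\epsilon)=1$ for $p-k\le i<p$. So the conjecture $b_i=\bar B_i$ is false for the S-, MM- and τ-estimates.

The step that fails is the reduction to point masses. To see this, consider the S-estimate under (12), and suppose that $H$ is supported on a subspace of dimension $h\le m$. At each step $j<m-h$, some admissible unit eigenvector of $\lambda_0$ is orthogonal to that subspace. Its outliers project to zero, so its M-scale is $s_-\sqrt{\lambda_0}$. By (2), $\hat{\mathbf a}_j$ must then be an eigenvector of $\lambda_0$. Only $h$ steps can contribute to the bias, and (13) gives

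$$\Gamma_m\le h\,(f(\epsilon)-1)/\delta.$$

For $h=1$ the right side is exactly the squared sine that corresponds to (3). The additional bias found here requires outliers that span many dimensions. Patak's simulations had at most five variables and placed the outliers in one of them.

## 6 Applications

### 6.1 Orthogonal Regression

The first ascending direction is the normal vector of the orthogonal regression hyperplane. Take $m=1$ in Theorem 2 and use $1-|\cos|\ge\frac12\sin^2$. For every $\Sigma$ with $\lambda_0<\lambda_1$ and every $\epsilon$-robust scale, we obtain

$$\bar B_0(\epsilon)\ge\frac12\min\Big\{1,\frac{c\,\epsilon}{\lambda_1/\lambda_0-1}\Big\}.$$

For small $\epsilon$, the curve $b_0$ of the S-estimate can thus be lowered by at most a constant factor. The maximum angle remains of order at least $\sqrt\epsilon$ even when monotonicity of the scale is given up.

Theorem 2 also supports Patak's preference for minimization in this problem. Suppose that the model has $p$ equal large eigenvalues and one small one. The upper bound for the ascending estimate of the hyperplane does not involve $p$. The descending estimate has $m=p$ and $|\delta|<1$. It breaks down for every $\epsilon$-robust scale once $p\ge1/(c\epsilon)$, however close the model lies to the hyperplane.

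### 6.2 Estimation without Sequential Extraction

The growth with the dimension comes from extracting the directions one at a time. It can be avoided with the same scale by fitting all projections at once, an idea due to Maronna, Stahel and Yohai (1992).

Number the eigenvalues in ascending order, and let $F\in\mathcal F_\epsilon(\Sigma)$. Choose any symmetric matrix $\mathbf V$ with

$$\alpha^T\mathbf V\alpha\le s^2(F,\alpha)\le f(\epsilon)\,\alpha^T\mathbf V\alpha\qquad\text{for all }\alpha\neq\mathbf 0.$$

By (2), $s_-^2\Sigma$ is one such matrix. Also by (2), every choice has $\mathbf V/s_-^2$ between $\Sigma/f(\epsilon)$ and $f(\epsilon)\Sigma$ as a quadratic form. A leading unit eigenvector $\hat{\mathbf a}$ of $\mathbf V$ therefore satisfies

$$\hat{\mathbf a}^T\Sigma\hat{\mathbf a}\ge\lambda_p/f^2(\epsilon).$$

It cannot be orthogonal to $\mathbf a_p$ when $f^2(\epsilon)<\lambda_p/\lambda_{p-1}$. This guarantee involves only the adjacent ratio, in every dimension. By Theorem 4, ascending projection pursuit has no such guarantee for any $\epsilon$-robust scale.
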